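# On the condition number and girth that guarantee a local minimum of Gaussian Bethe free energy

Claude

*Autonomous unpublished manuscript*

## Abstract

For loopy belief propagation (LBP) on Gaussian models, Nishiyama and Watanabe gave a necessary condition for convergence on a single cycle, and expanded the variance error on arbitrary graphs for small correlations. We ask how far such guarantees extend uniformly in the size and degrees of the graph.

Suppose that the graph has no cycle shorter than $g$. If the condition number of the precision matrix is below an explicit constant $\kappa_g\sim g^2/\pi^2$, we prove that the LBP variances converge to a strict local minimum of the Bethe free energy. The values
$$\kappa_3=\frac{3+\sqrt5}{2},\qquad \kappa_4=3,\qquad \kappa_6=3+2\sqrt2$$
are optimal: above each of them we construct models with no stationary point at all. For every other $g$, the constant is optimal within a factor of 4.

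For a fixed bound $\kappa>1$ on the condition number and $g\to\infty$, the worst relative error of a variance is $(4+o(1))\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^g$. For unrestricted graphs and $\kappa<\kappa_3$, we determine the worst error exactly in both directions.

## Probabilistic inference

We consider a posterior distribution
$$P(\mathbf x)\propto\exp\{-\tfrac12\mathbf x^TS\mathbf x+\mathbf h^T\mathbf x\},$$
where $S=(s_{ij})$ is a positive definite $d\times d$ matrix with diagonal part $S_d$ and off-diagonal part $S_o$. The graph $G=\{V,E\}$ has an edge wherever $S_o$ is nonzero. Its *girth* is the length of a shortest cycle. The *condition number* of $S$ is the ratio of its largest and smallest eigenvalues.

Let $\Lambda_i^*$ be the inverse variance computed by LBP. We measure accuracy by
$$R_i=\Lambda_i^*\,(S^{-1})_{ii},$$
which equals 1 when LBP is exact at node $i$.

Our starting point is Y. Nishiyama and S. Watanabe, *On the minima of Bethe Free Energy in Gaussian Distributions*. On a single cycle they obtain
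$$R_i=\sqrt{1+\varepsilon},\qquad \varepsilon=\frac{4(-1)^ds_{12}s_{23}\cdots s_{d1}}{\det S},$$
so that convergence requires $\varepsilon\ge-1$. For $S=S_d+sS_o$ on an arbitrary graph they find an error $O(s^3)$. How small $s$ must be is not quantified.

Other work gives three kinds of results.

- **Sufficient conditions.** The standard one is walk-summability, $S_d-|S_o|\succ0$ (D. Malioutov, J. Johnson and A. Willsky, *JMLR* **7**, 2006). Apart from a boundary case, it is equivalent to the Bethe free energy being bounded below (B. Cseke and T. Heskes, arXiv:1401.3877).
- **Tests for a given model.** Convergence of the variances is governed by positivity of the computation trees (Malioutov et al.). Exact criteria and a description of the fixed points are given by Q. Su and Y.-C. Wu (*IEEE Trans. Signal Process.* **62**, 2014) and Y. Watanabe (arXiv:2611.29381).
- **Error bounds.** For walk-summable models, bounds exponential in the girth are known for the log-determinant (J. Johnson, V. Chernyak and M. Chertkov, arXiv:0904.3769) and for the average variance error (Y. Liu, V. Chandrasekaran, A. Anandkumar and A. Willsky, arXiv:1105.1853).

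Our hypotheses do not imply walk-summability, whatever the girth. Every $D$-regular bipartite graph has a signed adjacency matrix $A$ with $\|A\|\le2\sqrt{D-1}$ (A. Marcus, D. Spielman and N. Srivastava, *Ann. Math.* **182**, 2015). The matrix $I+A/D$ is not walk-summable, yet its condition number tends to 1 as $D\to\infty$.

## Gaussian BP algorithm & Bethe free energy

**Update rules.** We write the precision messages as $\tilde\lambda_{i\to j}=-s_{ij}^2u_{i\to j}$ and start from $u^{(0)}=0$:
$$u^{(t+1)}_{i\to j}=\Phi_{i\to j}(u^{(t)})=\Big(s_{ii}-\sum_{k\in N(i)\setminus\{j\}}s_{ik}^2u^{(t)}_{k\to i}\Big)^{-1},\qquad \Lambda_i^{(t)}=s_{ii}-\sum_{k\in N(i)}s_{ik}^2u^{(t)}_{k\to i}.\tag{1}$$
Convergence always refers to this recursion for the variances. A fixed point is *proper* if all $u_{i\to j}$ and $\Lambda_i$ are positive, that is, if all node and pair beliefs are normalizable.

**Bethe free energy.** For beliefs with means $\mu_i$, variances $v_i>0$ and covariances $c_{ij}$ with $c_{ij}^2<v_iv_j$, it is, up to a constant,
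$$F=\tfrac12\mu^TS\mu-\mathbf h^T\mu+\tfrac12\sum_{i}(s_{ii}v_i-\log v_i)+\sum_{\{ij\}\in E}\Big\{s_{ij}c_{ij}-\tfrac12\log\Big(1-\frac{c_{ij}^2}{v_iv_j}\Big)\Big\}.$$
Its stationary points have exact means, and correspond to the proper fixed points of (1) through $v_i=1/\Lambda_i$. This is the correspondence of Yedidia, Freeman and Weiss; see Cseke and Heskes for the Gaussian case.

For fixed $v$, the function $F$ is strictly convex in $(\mu,c)$. Its minimum $\bar F(v)$ over these variables satisfies
$$2\frac{\partial\bar F}{\partial\log v_i}=s_{ii}v_i-1-\frac12\sum_{j\in N(i)}\Big(\sqrt{1+4s_{ij}^2v_iv_j}-1\Big).\tag{2}$$

**Computation trees.** The computation tree of depth $t$ at $i$ has one vertex for each non-backtracking walk from $i$ of length at most $t$. A walk is adjacent to its one-step extensions. Write $\ell(\omega)$ for the length of a walk $\omega$ and $\pi(\omega)$ for its endpoint. The matrix $\tilde S_i^{(t)}$ has entry $s_{\pi(\omega)\pi(\omega')}$ when $\omega,\omega'$ are equal or adjacent, and zero otherwise.

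Suppose that all these matrices are positive definite. Eliminating leaves shows that $1/\Lambda_i^{(t)}$ is the diagonal entry of $(\tilde S_i^{(t)})^{-1}$ at the root. Likewise, $u^{(t+1)}_{i\to j}$ is the corresponding entry for the tree with the branch through $j$ deleted (Y. Weiss and W. Freeman, *Neural Computation* **13**, 2001).

Our counterexamples use the following familiar obstruction.

**Lemma 1 (regular models).** *Let $G$ be $D$-regular, with $s_{ii}=s>0$ at every node and $|s_{ij}|=w$ on every edge. If $s<2w\sqrt{D-1}$, then $F$ has no stationary point.*

*Proof.* Let $y>0$ be the smallest message of a proper fixed point. By (1), $1/y\le s-(D-1)w^2y$. Hence $s\ge 1/y+(D-1)w^2y\ge2w\sqrt{D-1}$. ∎

## Single cycle

We first locate the condition number at which the inequality $\varepsilon\ge-1$ can fail. Put
$$K_d=\cot^2\frac{\pi}{2d}\quad(d\text{ even}),\qquad K_d=\frac1{\sin^2\frac{\pi}{2d}}\quad(d\text{ odd}).$$

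**Theorem 1 (threshold on a single cycle).** *Let $G$ be a cycle of length $d\ge3$. If $\varepsilon<-1$, then the condition number exceeds $K_d$. For every $\kappa>K_d$, some model on $G$ with condition number at most $\kappa$ has $\varepsilon<-1$ and no stationary point of $F$.*

*Proof.* Let $S'$ be $S$ with the sign of the edge $\{d,1\}$ reversed. Only the two cyclic permutations change sign in the determinant, so $\det S'=(1+\varepsilon)\det S$.

Suppose that $\varepsilon<-1$. Since $\varepsilon<0$, we can change signs of variables so that $s_{d1}>0$ and all other edge weights are negative. Then $S'=S_d-|S_o|$. As $\det S'<0$, some real unit vector $\psi$ satisfies
$$0<X:=\psi^TS_d\psi<Y:=\psi^T|S_o|\psi.$$
If $e^{\mathrm i d\theta}=-1$, the unit vector $f_k=e^{\mathrm ik\theta}\psi_k$ has $f^*Sf=X-Y\cos\theta$. Over these $\theta$, the largest cosine is $c=\cos(\pi/d)$. The smallest is $-c'$, where $c'=c$ for even $d$ and $c'=1$ for odd $d$. The condition number is therefore at least
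$$\frac{X+c'Y}{X-cY}>\frac{1+c'}{1-c}=K_d.$$

For the converse, take the same signs, a unit diagonal, and weights of modulus $w$ slightly above $1/2$. The eigenvalues of $S$ are $1-2w\cos\theta$ with $e^{\mathrm id\theta}=-1$, so the condition number tends to $K_d$ as $w\downarrow1/2$. Exactly one eigenvalue of $S'$ is negative and the others are positive, so $\varepsilon<-1$. Lemma 1 applies with $D=2$. ∎

## Arbitrary topological graph

For $g\ge3$ define
$$\kappa_g=\cot^2\frac{\pi}{g+2}\quad(g\text{ even}),\qquad \kappa_g=\frac{1}{4\sin^2\frac{\pi}{2g+4}}\quad(g\text{ odd}).$$
The case $g=3$ covers every graph.

**Theorem 2 (spectrum of computation trees).** *Let $S$ be real symmetric with spectrum in $[m,M]$, and let its graph have girth at least $g$. Then every $\tilde S_i^{(t)}$ has its spectrum in $[m',M']$, where*
$$m'=m-\frac{M-m}{\kappa_g-1},\qquad M'=M+\frac{M-m}{\kappa_g-1}.$$

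Test vectors with a sine profile are classical in Alon–Boppana bounds (J. Friedman, *Duke Math. J.* **69**, 1993). Weighted graphs of large girth are treated by N. Srivastava and L. Trevisan (arXiv:1707.06364). Here we subtract two profiles, one for each end of the spectrum. They are matched so that the diagonal may be arbitrary and the edges closing cycles of odd length $g$ cancel.

*Proof.* **Two profiles.** Let $L=\lceil g/2\rceil$, $\theta_a=2\pi/(g+2)$ and $\theta_b=L\theta_a$. Both angles lie in $(0,\pi)$. Put
$$a_k=\frac{\sin k\theta_a}{\sqrt{g+2}\,\sin(\theta_a/2)},\qquad b_k=\frac{\sin k\theta_b}{\sqrt{g+2}\,\sin(\theta_b/2)}.$$
For either angle, $\sum_{k=1}^L\sin^2k\theta=(g+2)/4$. Hence
$$N_a:=\sum_{k=1}^La_k^2=\frac1{4\sin^2(\theta_a/2)},\qquad N_b:=\sum_{k=1}^Lb_k^2=\frac1{4\sin^2(\theta_b/2)},\qquad \frac{N_a}{N_b}=\kappa_g>1.$$

We have $a_0=0$. For even $g$, $a_{L+1}=0$. For odd $g$, $a_{L+1}=-a_L$ and $a_L^2=1/(g+2)$. The same statements hold for $b$.

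Multiply the identity $2a_k-a_{k-1}-a_{k+1}=a_k/N_a$ by $a_k$ and sum over $1\le k\le L$. Doing the same for $b$ gives
$$\sum_{k=1}^{L-1}a_ka_{k+1}=N_a-\eta,\qquad \sum_{k=1}^{L-1}b_kb_{k+1}=N_b-\eta.\tag{3}$$
The constant is the same in both sums: $\eta=\frac12$ for even $g$, and $\eta=\frac12(1-\frac1{g+2})$ for odd $g$.

**Pieces of the tree.** For $n\in\mathbb Z$, let $C$ be a connected component of the set $\{\omega:n<\ell(\omega)\le n+L\}$. It is a subtree of height at most $L-1$, so its diameter is at most $2L-2<g$. A non-backtracking walk shorter than $g$ cannot repeat a node. Thus $\pi$ is injective on $C$.

Call $\omega,\omega'\in C$ an *extra pair* if they are not adjacent in the tree but their images are adjacent in $G$. An extra pair gives a cycle in $G$ of length $\operatorname{dist}(\omega,\omega')+1\le2L-1$. Therefore extra pairs occur only for odd $g$, and both members then lie at level $n+L$.

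**Averaging.** Let $\psi$ be a real unit vector on the tree. Write $\psi^T\tilde S_i^{(t)}\psi=X+Y$, where $X$ is the diagonal contribution and $Y$ the off-diagonal one. For each $(n,C)$, define $f_{n,C}\in\mathbb R^V$ by
$$f_{n,C}(\pi(\omega))=a_{\ell(\omega)-n}\,\psi(\omega)\qquad(\omega\in C),$$
and by zero outside $\pi(C)$.

As $n$ varies, each tree vertex receives each weight $a_1,\dots,a_L$ once. Each tree edge receives each product $a_ka_{k+1}$, $1\le k<L$, once. By (3),
$$\sum_{n,C}\|f_{n,C}\|^2=N_a,\qquad \sum_{n,C}f_{n,C}^TSf_{n,C}=N_aX+(N_a-\eta)Y+a_L^2Z.$$
Here $Z$ is the sum of $s_{\pi(\omega)\pi(\omega')}\psi(\omega)\psi(\omega')$ over the ordered extra pairs of all $(n,C)$. It does not depend on the profile.

Using $S\succeq mI$ with the profile $a$, and $S\preceq MI$ with the profile $b$, we get
$$N_a(X+Y)-\eta Y+a_L^2Z\ge mN_a,\qquad N_b(X+Y)-\eta Y+b_L^2Z\le MN_b.$$
For even $g$ we have $Z=0$, and for odd $g$ we have $a_L^2=b_L^2$. Subtraction gives
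$$X+Y\ge\frac{mN_a-MN_b}{N_a-N_b}=m'.$$
The upper bound follows on replacing $S$ by $-S$. ∎

**Theorem 3 (existence of a local minimum).** *Let $G$ have girth at least $g$, and let the condition number of $S$ be less than $\kappa_g$. Then (1) converges to a proper fixed point, which is a strict local minimum of $F$.*

The passage from positive computation trees to a local minimum is known in substance from the works cited above. We include a proof for completeness.

*Proof.* Take $m,M$ to be the extreme eigenvalues of $S$. Then $m'=(\kappa_gm-M)/(\kappa_g-1)>0$. By Theorem 2, the computation trees and their principal submatrices are at least $m'I$. Thus $0<u^{(t)}_{i\to j}\le1/m'$ for $t\ge1$, and $\Lambda_i^{(t)}\ge m'$.

Where its denominators are positive, $\Phi$ is increasing and each of its components is convex. Hence $u^{(t)}$ increases to a proper fixed point $u^*$.

The computation trees of $S-\frac{m'}2I$ are also uniformly positive. Its messages converge to some $u'\ge u^*$, and $u'>\Phi(u')\ge u^*$ componentwise. Let $J\ge0$ be the Jacobian of $\Phi$ at $u^*$. Convexity gives
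$$J(u'-u^*)\le\Phi(u')-u^*<u'-u^*,$$
so $J$ has spectral radius less than 1.

By the implicit function theorem, $u^*$ continues smoothly to a fixed point for $S-\zeta I$ near $\zeta=0$. Its derivative is nonnegative because $(I-J)^{-1}\ge0$. It follows that $\alpha_i:=d\log v_i/d\zeta>0$.

Let $H$ be the Hessian of $2\bar F$ in the coordinates $\log v_i$. By (2), its off-diagonal entries are nonpositive. Differentiating the stationarity equations in $\zeta$ gives $H\alpha=v>0$. Thus $\operatorname{diag}(\alpha)H\operatorname{diag}(\alpha)$ is strictly diagonally dominant with positive diagonal, and $H\succ0$. Strict convexity in $(\mu,c)$ completes the proof. ∎

**Theorem 4 (models without stationary points).** *Suppose that $g\in\{3,4,6\}$ and $\kappa>\kappa_g$, or that $g\ge3$ is arbitrary and $\kappa>4\kappa_g$. Then there is a positive definite model with girth at least $g$ and condition number at most $\kappa$ for which $F$ has no stationary point.*

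On these models, no initialization, schedule or damping leads to a proper fixed point. Direct optimization of $F$, for example by CCCP, has no minimum to find.

*Proof.* The three sharp examples come from one operator. Index a basis by the subsets $B$ of $\{1,\dots,n\}$, and put
$$Ue_B=\sum_{j\notin B}(-1)^{|\{l\in B:\,l<j\}|}e_{B\cup\{j\}}.$$
Changing the membership of two distinct elements in the two possible orders gives opposite signs. Hence $U^2=0$ and $UU^T+U^TU=nI$. The matrix $A=U+U^T$ is a signed adjacency matrix of the $n$-cube with $A^2=nI$. Such a signing was used by H. Huang (*Ann. Math.* **190**, 2019).

*Girth 4.* The cube is $n$-regular and bipartite. Take $S=I+wA$ with $w$ slightly above $1/(2\sqrt{n-1})$, so that Lemma 1 applies. As $n\to\infty$ we can let $w\sqrt n\to1/2$. The condition number $(1+w\sqrt n)/(1-w\sqrt n)$ then tends to $3=\kappa_4$.

*Girth 6.* Let $n=2k+1$, and let $A'$ be the principal submatrix of $A$ on the sets of sizes $k$ and $k+1$. Its graph is bipartite and $(k+1)$-regular. It has no 4-cycle, because two $k$-sets lie in at most one common $(k+1)$-set. Also $\|A'\|\le\sqrt n$.

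Take $S=I+wA'$ with $w$ slightly above $1/(2\sqrt k)$. Lemma 1 applies, and we can let $w\sqrt n\to1/\sqrt2$. The condition number is at most $(1+w\sqrt n)/(1-w\sqrt n)$, which tends to $3+2\sqrt2=\kappa_6$.

*Girth 3.* Let $P_{n,k}$ be the restriction of $UU^T/n$ to the invariant subspace spanned by the $k$-sets. It is an orthogonal projection, since
$$UU^TUU^T=U(nI-UU^T)U^T=nUU^T.$$
Its diagonal entries are $k/n$. Each row has $k(n-k)$ further nonzero entries, all equal to $\pm1/n$.

The matrix $S=I+(\kappa-1)P_{n,k}$ has its spectrum in $\{1,\kappa\}$. Let $k/n\to p=\frac12(1-1/\sqrt5)$. Lemma 1 applies for large $n$ provided that
$$1<(\kappa-1)\big(2\sqrt{p(1-p)}-p\big)=(\kappa-1)\frac{\sqrt5-1}2.$$
This is exactly $\kappa>\kappa_3$.

*Arbitrary girth.* By Theorem 1, it suffices to show that $K_g\le4\kappa_g$. On $(0,\pi/2]$ we have
$$\frac1y-\frac2\pi\le\cot y\le\frac1y\le\frac1{\sin y}\le\frac1y+1.$$
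For even $g$ this gives $\sqrt{K_g}\le2g/\pi\le2\sqrt{\kappa_g}$. For odd $g$ it gives $\sqrt{K_g}\le2g/\pi+1\le2(g+2)/\pi\le2\sqrt{\kappa_g}$. ∎

### Behavior of the thresholds

| $g$ | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| $\kappa_g$ (all graphs of girth $\ge g$) | **2.618** | **3** | 5.049 | **5.828** | 9.472 | 13.93 |
| $K_g$ (cycle of length $g$) | **4** | **5.828** | **10.47** | **13.93** | **25.27** | **39.86** |

Bold entries are proved optimal. At girths 3, 4 and 6, the single cycle is therefore not the first graph to lose its minimum.

## Accuracy of LBP

Let $T_g$ be the Chebyshev polynomial of degree $g$, and put
$$\beta=\frac{\kappa+1}{\kappa-1},\qquad\gamma_g=\frac{\kappa_g-1}{\kappa_g+1}.$$
For $\kappa>1$, the inequality $\kappa<\kappa_g$ is equivalent to $\gamma_g\beta>1$.

**Theorem 5 (accuracy for given girth).** *Let $1<\kappa<\kappa_g$. Take suprema over all nodes of all models with girth at least $g$ and condition number at most $\kappa$. Then*
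$$\frac1{T_g(\beta)}\le\sup\frac{|R_i-1|}{R_i+1}\le\frac1{T_g(\gamma_g\beta)}.$$
*In particular, for fixed $\kappa>1$ and $g\to\infty$,*
$$\sup|R_i-1|=(4+o(1))\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^g.$$

The upper bound combines Theorem 2 with polynomial approximation of the inverse, in the manner of S. Demko, W. Moss and P. Smith (*Math. Comp.* **43**, 1984).

*Proof.* **Upper bound.** Scale $S$ so that its spectrum lies in $[1,\kappa]$, and let $t\ge g$. Let $\nu$ be the spectral measure of $S$ at $i$, and $\tilde\nu$ that of $\tilde S_i^{(t)}$ at the root. The edges of a closed walk shorter than $g$ form a tree, so the walk lifts to a closed walk of the computation tree. Hence $\nu$ and $\tilde\nu$ have the same moments up to order $g-1$.

Both measures are supported in $[m',M']\subset(0,\infty)$. On this interval the polynomial
$$p(\lambda)=T_g\Big(\gamma_g\frac{\kappa+1-2\lambda}{\kappa-1}\Big)\Big/T_g(\gamma_g\beta)$$
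satisfies $|p|\le1/T_g(\gamma_g\beta)$. Since $p(0)=1$, the function $(1-p(\lambda))/\lambda$ is a polynomial of degree $g-1$. Therefore
$$\Big|(S^{-1})_{ii}-\frac1{\Lambda_i^{(t)}}\Big|=\Big|\int\frac{p(\lambda)}\lambda\,d(\nu-\tilde\nu)\Big|\le\frac{(S^{-1})_{ii}+1/\Lambda_i^{(t)}}{T_g(\gamma_g\beta)}.$$
Let $t\to\infty$.

**Lower bound.** We take $S=\beta I-A$, with $A$ defined as follows. Attach $n$ paths, each with $L-1$ nodes, to a root $0$, where $L=\lceil g/2\rceil$. Edges at the root have weight $1/\sqrt{2n}$, and the other path edges have weight $1/2$. Then add *closing edges* at the far ends of the paths.

- For even $g$, join every end to one new node with weight $1/\sqrt{2n}$.
- For odd $g$, give each end the diagonal entry $-1/2$. Join the ends, with weights $1/D$, by a connected $D$-regular graph of girth at least $g$ whose eigenvalues other than $D$ have modulus at most $2\sqrt D$. Such graphs exist for arbitrarily large $D$ (A. Lubotzky, R. Phillips and P. Sarnak, *Combinatorica* **8**, 1988).

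The resulting graph has girth at least $g$.

On vectors that are constant across the $n$ paths, $A$ acts as the matrix of a single path with weights $1/\sqrt2,1/2,\dots,1/2$. This path ends with a further edge of weight $1/\sqrt2$ for even $g$, and with the diagonal entry $+1/2$ for odd $g$. The matrix is nonnegative and has a positive eigenvector of eigenvalue 1, with entry $1/\sqrt2$ at the root and at the new node, and 1 elsewhere. So its norm is 1.

On the orthogonal complement, $A$ splits into paths of $L-1$ nodes with weights $1/2$ and last diagonal entry $0$ or $-1/2+O(D^{-1/2})$. These have norm less than 1 once $D$ is large. Hence $\|A\|=1$, and $S$ has condition number at most $(\beta+1)/(\beta-1)=\kappa$.

Write $\beta=\cosh\tau$. Solving the three-term recurrence along the path shows that the true inverse variance at the root is $\beta-\phi(1)/\phi(0)$, where $\phi(k)=\cosh((g/2-k)\tau)$. This equals $\sinh\tau\tanh(g\tau/2)$.

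In LBP all messages are at most $1/m'$. The closing edges therefore contribute only $O(1/n)$ or $O(1/D)$ to the denominator in (1) at each end. In the limit they disappear, and the boundary condition becomes $\phi(L)=0$ for even $g$ and $\phi(L)=-\phi(L-1)$ for odd $g$. In both cases $\phi(k)=\sinh((g/2-k)\tau)$. Thus $\Lambda_0^*\to\sinh\tau\coth(g\tau/2)$, and
$$R_0\to\coth^2\frac{g\tau}2,\qquad\frac{R_0-1}{R_0+1}\to\frac1{\cosh g\tau}=\frac1{T_g(\beta)}.$$

**Asymptotics.** Since $\gamma_g=1-O(g^{-2})$, we have $\operatorname{arcosh}(\gamma_g\beta)=\tau-O(g^{-2})$. Both bounds are thus $(2+o(1))e^{-g\tau}$, where $e^{-\tau}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Finally, $R_i+1\to2$ uniformly. ∎

For $g=3$ the worst case can be found exactly. This gives the cubic error law of Nishiyama and Watanabe in a non-asymptotic form with the best constants. Put
$$\xi=1\quad(1<\kappa\le2),\qquad \xi=\frac5{\kappa+1+2\sqrt{3\kappa-\kappa^2-1}}\quad(2<\kappa<\kappa_3).$$

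**Theorem 6 (exact accuracy on unrestricted graphs).** *Let $1<\kappa<\kappa_3$. Over all nodes of all models with condition number at most $\kappa$,*
$$\sup R_i=1+\frac{4(\kappa-1)^3}{27\kappa^2},\qquad \inf R_i=1-\max_{1\le y\le\kappa}\frac{(y-1)(\kappa-y)(\xi y-1)}\kappa.$$
*For $\kappa\le2$ the infimum equals $1-4(\kappa-1)^3/(27\kappa)$.*

For example, condition number at most 2 implies $25/27\le R_i\le28/27$ on every graph, and neither constant can be improved.

*Proof.* Scale $S$ so that its spectrum lies in $[1,\kappa]$.

**Range of the messages.** Put $\sigma_i^2=\sum_{j\ne i}s_{ij}^2$. The diagonal of $(\kappa I-S)(S-I)\succeq0$ gives $\sigma_i^2\le(\kappa-s_{ii})(s_{ii}-1)$. We claim that
$$\min_{1\le s\le\kappa}\{s-\xi(\kappa-s)(s-1)\}=1/\xi.\tag{4}$$
For $\kappa\le2$ the minimum is at $s=1$. For $\kappa>2$, the number $\xi\ge1$ is the smaller root of
$$(\kappa-1)^2\xi^2-2(\kappa+1)\xi+5=0.\tag{5}$$
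The minimum is then at $s_*=\frac{\kappa+1}2-\frac1{2\xi}\in(1,\kappa)$, and (5) gives (4). By induction in (1), all messages lie in $[1/\kappa,\xi]$ for $t\ge1$.

**Reduction to two dimensions.** This step is a Gauss quadrature argument; compare G. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*, 2010.

Fix $i$ and write $s=s_{ii}$, $\sigma=\sigma_i$. If $\sigma=0$ then $R_i=1$, so assume $\sigma>0$. By (1) and the Schur complement formula,
$$\Lambda_i^*=s-\sigma^2\bar u,\qquad \frac1{(S^{-1})_{ii}}=s-\frac{\sigma^2}y.$$
Here $y\in[1,\kappa]$, and $\bar u\in[1/\kappa,\xi]$ is a weighted average of the incoming messages.

The matrix $Q=\begin{pmatrix}s&\sigma\\\sigma&y\end{pmatrix}$ is positive definite, and $(Q^k)_{11}=(S^k)_{ii}$ for $k=-1,0,1,2$. Its eigenvalues $\lambda_1<\lambda_2$ both carry positive spectral weight at the first coordinate. Apply these moment identities to the functions
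$$\frac{(\lambda-1)(\lambda-\lambda_2)^2}{\lambda},\qquad\frac{(\kappa-\lambda)(\lambda-\lambda_1)^2}{\lambda},$$
which are nonnegative on $[1,\kappa]$. We obtain $\lambda_1\ge1$ and $\lambda_2\le\kappa$. Consequently
$$R_i-1=\frac{\sigma^2}{\det Q}(1-\bar uy),\qquad \frac{\sigma^2}{\det Q}=\Big(\frac y{\lambda_1}-1\Big)\Big(1-\frac y{\lambda_2}\Big)\le\frac{(y-1)(\kappa-y)}\kappa.\tag{6}$$
Both bounds follow from $1/\kappa\le\bar u\le\xi$. For the closed forms, note that $(y-1)(\kappa-y)^2$ and $(y-1)^2(\kappa-y)$ each have maximum $4(\kappa-1)^3/27$ on $[1,\kappa]$.

**Sharpness.** Fix $y\in(1,\kappa)$, and put $s=\kappa+1-y$ and $\sigma^2=(y-1)(\kappa-y)$. Then $Q$ has eigenvalues 1 and $\kappa$.

Let $S_0$ be symmetric with spectrum in $[1,\kappa]$, and let $z_0$ be a unit eigenvector with eigenvalue $\lambda_0$. With $n$ copies of $z_0$, put $z=(z_0,\dots,z_0)/\sqrt n$ and
$$S=\begin{pmatrix}s&\sigma z^T\\ \sigma z&I_n\otimes S_0+(y-\lambda_0)zz^T\end{pmatrix}.$$
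This matrix acts as $Q$ on the span of the first coordinate and $z$, and as $I_n\otimes S_0$ on the orthogonal complement. So its spectrum lies in $[1,\kappa]$, and equality holds in (6) at the first node. It remains to make $\bar u$ tend to either end of $[1/\kappa,\xi]$.

The rows of the rank-one term have norm $O(n^{-1/2})$, and all messages are at most $\xi$. Hence the scalar choice $S_0=\kappa$ gives $\bar u\to1/\kappa$. The scalar choice $S_0=1$ gives $\bar u\to1$, which settles the case $\kappa\le2$.

For $\kappa>2$, take $S_0=I+(\kappa-1)P_{n,k}$ with $1+(\kappa-1)k/n\to s_*$, and put $\sigma_*^2=(\kappa-s_*)(s_*-1)$. Uniformly over the rows of the lower block of $S$, the diagonal entry tends to $s_*$, each off-diagonal entry tends to 0, and the sum of their squares tends to $\sigma_*^2$.

Let $u\in[1/\kappa,\xi]$ be a limit point of the smallest fixed-point message sent by a node of this block. By (1), $1/u\le s_*-\sigma_*^2u$. So $u$ lies between the roots of $\sigma_*^2u^2-s_*u+1$.

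By (4), $\xi$ is one of these roots. As the smaller root of (5), it satisfies $(\kappa-1)^2\xi^2\le5$, and so
$$\sigma_*^2\xi^2=\frac{(\kappa-1)^2\xi^2-1}4\le1.$$
The two roots have product $1/\sigma_*^2$, so $\xi$ is the smaller one. Hence $u=\xi$, and $\bar u\to\xi$. ∎

## Summary

On every graph of girth at least $g$, a condition number below $\kappa_g$ guarantees a local minimum of the Gaussian Bethe free energy, and the LBP variances converge to it. The size, the degrees and the signs of the couplings are unrestricted.

Examples built from the signed cube show that $\kappa_g$ cannot be raised for $g=3,4,6$. For other girths we have located the critical value only in $[\kappa_g,K_g]\subset[\kappa_g,4\kappa_g]$, and its exact value remains open.

Below the threshold, the worst variance error is determined exactly for unrestricted graphs. For a fixed condition number and large girth, it is determined up to a factor $1+o(1)$.
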